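# The number of nonzero entries in unitary representations of Szegő quadrature formulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nodes and weights of an $n$-point Szegő quadrature formula are the spectral data of a five-diagonal unitary matrix with at most $4n-4$ nonzero entries. We ask how many nonzero entries are needed when every unitary matrix with these data is allowed. For measures on an arc of length $2\alpha$, with a positive continuous weight in its interior, we construct matrices with at most $(\kappa(\alpha)+o(1))n$ nonzero entries. The explicit function $\kappa$ decreases from $4$, for the half circle, to $3$, for lengths of at least $4\arctan 2$. For generic measures of this class we prove that $\kappa(\alpha)$ is best possible, except perhaps for lengths between $4\pi/3$ and $4\arctan 2$, where our upper and lower constants differ by less than $0.09$.

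*Keywords:* Szegő quadrature formulas, five-diagonal matrices, sparse unitary matrices, orthogonal rational functions, equilibrium measure.

## 1 Introduction

The nodes of an $n$-point Gaussian formula on the real line are the eigenvalues of a Jacobi matrix, and its weights are the squared first components of the normalized eigenvectors [13]. This matrix has at most $3n-2$ nonzero entries. For the Szegő formulas on the unit circle [16], the same task is performed by a unitary Hessenberg matrix [14] or by a unitary five-diagonal matrix [6,8,21]. The latter, called the CMV matrix, has at most $4n-4$ nonzero entries.

Cantero, Cruz-Barroso and González-Vera [7] compared the matrices produced by the different orderings of the Laurent polynomials. They proved that only the two balanced orderings give five diagonals and that none gives fewer (see also [11]). Cantero, Moral and Velázquez [9] had shown that a four-diagonal unitary matrix is a direct sum of blocks of order at most three. For this reason CMV matrices are regarded as optimally sparse (see [17], and [4] for orthogonal rational functions).

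These results concern the width of the band. As for the number of nonzero entries, Beasley, Brualdi and Shader [1] proved Fiedler's conjecture that a fully indecomposable orthogonal matrix has at least $4n-4$ of them (see also [19]). However, a unitary matrix with a cyclic vector need not be fully indecomposable, so this leaves room for sparser representations.

Our aim is to measure that room. Let $s(Q_n)$ be the least number of nonzero entries of a unitary matrix which yields the nodes and weights of a Szegő formula $Q_n$. Set $\alpha_*=2\arctan 2$ and

$$
\kappa(\alpha)=\begin{cases}
4, & 0<\alpha\le \pi/2,\\[2pt]
4-\dfrac3\pi\arccos\Big(\cot\dfrac\alpha2\Big), & \pi/2\le\alpha\le\alpha_*,\\[6pt]
3, & \alpha_*\le\alpha\le\pi .
\end{cases}
$$

For a measure on the arc $|\theta|\le\alpha$ with a positive continuous weight in its interior, we prove that $s(Q_n)\le(\kappa(\alpha)+o(1))n$. If the measure is also generic and $\alpha\notin(2\pi/3,\alpha_*)$, we prove that $s(Q_n)/n\to\kappa(\alpha)$. Thus, for generic measures of this class, the CMV matrix is asymptotically sparsest exactly when the arc is at most a half circle. On the whole circle the count is, to first order, that of a Jacobi matrix.

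Section 2 contains the definitions and the distribution of the nodes and weights. The lower bounds are obtained in Section 3, from an inequality of Fiedler type which takes the number of free parameters into account. The sparse matrices are constructed in Section 4. Section 5 combines both results and gives some examples.

## 2 Szegő formulas on an arc. Preliminary results

We write $\mathbb T$ for the unit circle and $\mathbb P_n$ for the polynomials of degree at most $n$, and we identify $e^{i\theta}$ with $\theta\in(-\pi,\pi]$. The monic orthogonal polynomials of a measure on $\mathbb T$ satisfy

$$\rho_{k+1}=z\rho_k+\delta_{k+1}\rho_k^*,\qquad \delta_{k+1}=\rho_{k+1}(0),$$

where $\rho_k^*(z)=z^k\overline{\rho_k(1/\bar z)}$ is orthogonal to $z,\dots,z^k$ (see [20]).

Let $\mu$ be a probability measure on $\mathbb T$ with infinite support. An $n$-point Szegő formula for $\mu$ is a measure with positive weights $\lambda_j$ at $n$ distinct nodes $z_j=e^{i\theta_j}$ which has the same moments $c_k=\int z^k d\mu$ for $|k|\le n-1$. There is a one-parameter family of them. Throughout, $Q_n$ is an arbitrary member of this family.

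A *representation* of an $n$-point probability measure $Q$ is a unitary matrix of order $n$ whose eigenvalues are the nodes and whose normalized eigenvectors have the weights as squared moduli of their first components. Equivalently, it is the matrix of the multiplication operator $M:f\mapsto zf$ in an orthonormal basis of $L^2(Q)$ whose first vector is $1$. We let $s(Q)$ be the least number of nonzero entries of a representation. The CMV matrix gives $s(Q)\le4n-4$ for $n\ge2$ [9].

We call $\mu$ *admissible on* $\Gamma_\alpha=\{e^{i\theta}:|\theta|\le\alpha\}$, $0<\alpha\le\pi$, if its support is $\Gamma_\alpha$ and it has a positive continuous density on an open set $\Omega\subset(-\alpha,\alpha)$ of length $2\alpha$.

An $n$-point measure is *generic* if the real and imaginary parts of its moments $c_1,\dots,c_{n-1}$ are algebraically independent over $\mathbb Q$. We call $\mu$ generic if all its Szegő formulas are. Among the normalized positive continuous weights on $\Gamma_\alpha$, the generic ones form a dense $G_\delta$ set in the uniform norm. This follows from Baire's theorem, since the moment maps are open and each of the countably many polynomial relations defines a closed nowhere dense set.

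The equilibrium measure $\nu$ of $\Gamma_\alpha$ is

$$
d\nu=\frac{dx}{\pi\sqrt{1-x^2}}=\frac1{2\pi}\Big(1-\frac{\cos^2(\alpha/2)}{\cos^2(\theta/2)}\Big)^{-1/2}d\theta,\qquad x=\frac{\sin(\theta/2)}{\sin(\alpha/2)}. \tag{2.1}
$$

Put $h=0$ if $\alpha\le\pi/2$ and $h=\pi^{-1}\arccos(\cot(\alpha/2))$ otherwise. With $\beta=\min\{h,1/3\}$ we have $\kappa(\alpha)=4-3\beta$.

**Lemma 2.1.**

1. *Some closed half circle has $\nu$-measure $h$.*
2. *Define $\theta(v)$ by $\nu([-\alpha,\theta(v)])=v$. For $0<v<\beta$, the points of $\mathbb T$ with arguments $\theta(v)$, $\theta(v+\frac{1-\beta}2)$, $\theta(v+1-\beta)$ form an acute triangle.*

*Proof.* We may assume $\alpha>\pi/2$. By (2.1), $\nu([-\alpha,\alpha-\pi])=h$, so the half circle from $\alpha$ to $\alpha+\pi$ has measure $h$.

For the second part we check that the three arcs between consecutive vertices are shorter than $\pi$. Two of them have measure $(1-\beta)/2$, and the density of $\nu$ is at least $1/(2\pi)$. It remains to see that $[\theta(v),\theta(v+1-\beta)]$, which has measure $1-\beta\ge1-h$, is longer than $\pi$. This is clear if $\alpha=\pi$. If $\alpha<\pi$, the density is even and strictly increasing in $|\theta|$. Hence a subinterval of $[-\alpha,\alpha]$ of length at most $\pi$ has measure at most $1-h$, with equality only if it contains $\alpha$ or $-\alpha$. Our interval contains neither. $\Box$

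The next lemma is of a familiar type in the theory of Christoffel functions (compare [18]). We include a proof of the form that we need.

**Lemma 2.2.** *Let $\mu$ be admissible, let $g=d\mu/d\nu$ on $\Omega$, and let $F\subset\Omega$ be a finite union of closed intervals. For the nodes of $Q_n$ in $\Omega$ put $\omega_j=n\lambda_j/g(\theta_j)$. Then:*

1. *$\sum_{\theta_j\in F}|\omega_j-1|=o(n)$.*
2. *The normalized counting measures of the nodes converge weakly to $\nu$.*
3. *$Q_n(J)=\mu(J)+O(n^{-1/2})$, uniformly over intervals $J\subset F$.*

*Proof.* Let $\theta_0\in F$ and $x_0=x(\theta_0)$. With the Chebyshev polynomials $T_k$, put $K(x)=1+2\sum_{k=1}^{n-1}T_k(x_0)T_k(x)$. Uniformly in $\theta_0$,

$$\int K^2d\nu=K(x_0)=n+O(1),\qquad |K(x)|\le\frac2{|x-x_0|}\quad(|x|\le1),$$

the inequality coming from the Christoffel–Darboux formula. Thus $K$ is bounded outside any fixed neighbourhood of $\theta_0$, and $\int K^2d\mu=(g(\theta_0)+o(1))n$.

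Write $K=A+B$, where $A$ has the parity of $n-1$ and $B$ the opposite one, and set

$$R(\theta)=A(x)+B(x)\frac{\cos(\theta/2)}{\cos(\theta_0/2)} .$$

Then $e^{i(n-1)\theta/2}R(\theta)$ is a polynomial in $e^{i\theta}$ of degree at most $n-1$, so $Q_n$ integrates $R^2$ exactly. On $\Gamma_\alpha$ we have $|B(x)|\le2/|x^2-x_0^2|$ and $|\cos^2(\theta/2)-\cos^2(\theta_0/2)|\le|x^2-x_0^2|$, whence $R=K+O(1)$. Taking $\theta_0=\theta_j$ in $\lambda_jR(\theta_j)^2\le\int R^2d\mu$, we obtain $\omega_j\le1+o(1)$ uniformly for $\theta_j\in F$.

Since $Q_n\to\mu$ weakly, $n^{-1}\sum_{\theta_j\in F}\omega_j\to\nu(F)$. Applying both facts to a larger set $F'$ of the same kind gives

$$\sum_{\theta_j\in F}|1-\omega_j|\le\sum_{\theta_j\in F'}(1-\omega_j)+o(n)\le(1-\nu(F'))n+o(n).$$

As $\nu(F')$ can be arbitrarily close to $1$, part 1 follows. It shows that every such $F$ contains $(\nu(F)+o(1))n$ nodes, which gives part 2.

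For part 3, enclose the indicator function of $J$ between two piecewise linear functions with slopes at most $\sqrt n$ in modulus, whose $\mu$-integrals are $\mu(J)+O(n^{-1/2})$. By Jackson's theorem, each is uniformly within $O(n^{-1/2})$ of a trigonometric polynomial of degree $n-1$. $\Box$

## 3 Lower bounds

The *pattern* of a matrix is the set of positions of its nonzero entries. We regard it as a bipartite graph on the rows and the columns, and call its connected components *blocks*. The blocks of a unitary matrix are square unitary submatrices, although not necessarily principal ones.

The unitary matrices with a given pattern form a semialgebraic set defined over $\mathbb Q$, which is the product of the corresponding sets for the blocks. We use the elementary properties of the real dimension of such sets [3].

**Theorem 3.1.** *Let $X\ne\emptyset$ be the set of unitary matrices of order $k$ with a given connected pattern of $N$ entries. Then*

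$$\dim X\le N\qquad\text{and}\qquad \dim X\le2N-5k+6 .$$

*Proof.* The tangent space $T$ at a smooth point $U$ consists of matrices $UA$ with $A$ skew-Hermitian, so $T\cap iT=\{0\}$. Both $T$ and $iT$ lie in the space of matrices supported on the pattern, whose real dimension is $2N$. This gives the first inequality.

We prove the second by induction on $N$. It is clear for $k=1$, so let $k\ge2$. Split $X$ into finitely many semialgebraic pieces on which the ranks of all submatrices are constant, and fix one piece $Y$.

Let $S$ consist initially of two rows whose supports meet. Add a row $i$ to $S$ whenever the submatrix formed by the rows in $S$ and the columns in the support of row $i$ has rank at least two. Continue until no row can be added. The same choices can be made for all $U\in Y$.

*Case 1: $S$ contains all the rows.* Take the rows in the order in which they were added, and let the $i$-th have $d_i$ nonzero entries. Once the earlier rows are fixed, orthogonality imposes $r_i$ independent complex linear conditions on it, where $r_1=0$, $r_2=1$ and $r_i\ge2$ for $i\ge3$. It is also a unit vector. Hence

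$$\dim Y\le\sum_i(2d_i-2r_i-1)\le2N-2(2k-3)-k=2N-5k+6 .$$

*Case 2: $m=|S|<k$.* Consider the columns whose restrictions to $S$ are nonzero, and group them into classes with proportional restrictions. By the maximality of $S$, no row outside $S$ meets two classes. Since the full columns are orthogonal, restrictions from different classes are orthogonal. They span $\mathbb C^m$, so there are exactly $m$ classes $C_1,\dots,C_m$.

Let $V$ be the unitary matrix of order $m$ whose $t$-th column is the normalized restriction of the first column in $C_t$. Placing the rows of $S$ first, we have

$$U=(V\oplus I)\,U',$$

where row $t\le m$ of $U'$ has support $C_t$ and the other rows are those of $U$. The patterns of $V$ and $U'$ are constant on $Y$. Let $N_V,N'$ be their numbers of entries, and let $X_V,X'$ be the sets of unitary matrices with these patterns.

The pattern of $V$ is connected, by the construction of $S$. Therefore its $t$-th column has $v_t\ge2$ entries. If $c$ of the classes are singletons, then

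$$N-N'=\sum_t(v_t-1)|C_t|\ge N_V-c. \tag{3.1}$$

Both $N'$ and $N_V$ are smaller than $N$.

Every block of $U'$ contains one of the first $m$ rows, since otherwise it would be a proper block of $U$. The singleton classes give $c$ blocks of order one, each of dimension $1=2-5+4$. There are at most $m-c$ other blocks. The induction hypothesis yields

$$\dim X'\le2N'-5k+4c+6(m-c),\qquad \dim X_V\le2N_V-5m+6 .$$

Finally, with $D$ ranging over the diagonal unitary matrices of order $m$, the map $(U,D)\mapsto(VD,(D^{-1}\oplus I)U')$ is injective into $X_V\times X'$. Thus

$$\dim Y\le\dim X_V+\dim X'-m\le2(N_V+N'-c)-5k+6,$$

and (3.1) completes the proof. $\Box$

A representation is never a direct sum of two principal submatrices, because the first basis vector is cyclic. We use this in the next two results.

**Proposition 3.2.** *Suppose that a representation of a generic $n$-point measure has $N$ nonzero entries and $b$ blocks. Then*

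$$N\ge3n-3\qquad\text{and}\qquad N\ge4n-3b-1 .$$

*Proof.* Let $X$ be the set of unitary matrices with the same pattern, and consider the map $U\mapsto((U^k)_{11})_{k=1}^{n-1}$ from $X$ to $\mathbb R^{2n-2}$. Its image is semialgebraic over $\mathbb Q$ and contains a point with algebraically independent coordinates, so it has dimension $2n-2$.

Every fibre is invariant under conjugation by diagonal unitary matrices. Only the scalar ones commute with an element of $X$, so the orbits have dimension $n-1$. Hence $\dim X\ge3n-3$. Summing Theorem 3.1 over the blocks gives $3n-3\le N$ and $3n-3\le2N-5n+6b$. The result follows because $N$ is an integer. $\Box$

A saving over the CMV matrix therefore requires several blocks. Their number is limited by the position of the nodes.

**Lemma 3.3.** *Let $U$ be a representation with $b$ blocks and eigenvalues $e^{i\theta_j}$. There is an integer $m$, $0\le m\le n$, such that:*

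1. *the sum of the $m$ smallest of the numbers $\cos\theta_j-\cos2\theta_j$ is at most $0$;*
2. *every closed half circle contains at least $b-1-m$ nodes.*

*Proof.* Let $r(j)$ and $c(j)$ be the blocks containing row $j$ and column $j$. Then

$$U_{ij}\ne0\ \Longrightarrow\ r(i)=c(j). \tag{3.2}$$

Form a graph whose vertices are the blocks, with an arrow from $r(j)$ to $c(j)$ for each index $j$. The underlying undirected graph is connected, since otherwise (3.2) would split $U$ into two principal submatrices.

Call $j$ *one-way* if there is no arrow from $c(j)$ to $r(j)$. This forces $r(j)\ne c(j)$. Let $m$ be the number of one-way indices. For each of them, (3.2) gives $U_{jj}=0$ and $(U^2)_{jj}=0$. So the Hermitian part of $U-U^2$ has $m$ zero diagonal entries, and the sum of its $m$ smallest eigenvalues is at most $0$. This is part 1.

Take a spanning tree and colour its vertices white and black, with neighbours in the tree coloured differently. At least $b-1-m$ of its edges carry arrows in both directions. Hence the set $J$ of indices with $r(j)$ white and $c(j)$ black has at least $b-1-m$ elements. By (3.2), $U_{ij}=0$ for all $i,j\in J$. For every $\xi\in\mathbb T$, the Hermitian part of $\bar\xi U$ thus has at least $|J|$ nonpositive eigenvalues. This is part 2. $\Box$

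**Theorem 3.4.** *If $\mu$ is generic, then $s(Q_n)\ge3n-3$ for all $n$. If it is also admissible on $\Gamma_\alpha$ with $\alpha\le2\pi/3$, then*

$$s(Q_n)\ge(\kappa(\alpha)-o(1))\,n .$$

*Proof.* The first claim is contained in Proposition 3.2. For the second, apply Lemma 3.3 to a sparsest representation. The function

$$t(\theta)=\cos\theta-\cos2\theta=(1-\cos\theta)(1+2\cos\theta)$$

is positive $\nu$-almost everywhere. Given $\varepsilon>0$, choose $\tau>0$ with $\nu\{t\le\tau\}<\varepsilon$. By Lemma 2.2, for large $n$ at most $\varepsilon n$ nodes satisfy $t\le\tau$, and only $o(n)$ satisfy $t\le0$. Since $t$ is bounded, part 1 of Lemma 3.3 gives $0\ge\tau(m-\varepsilon n)-o(n)$. Therefore $m=o(n)$.

Part 2, applied to the half circle of Lemma 2.1, now gives $b\le hn+o(n)$. By Proposition 3.2, $s(Q_n)\ge(4-3h-o(1))n$. In this range of $\alpha$ we have $h=\beta$. $\Box$

**Remark 3.5.** A representation without zero diagonal entries has $b=1$, so in the generic case it has at least $4n-4$ nonzero entries. This applies to every representation when the nodes lie in an open half circle. It also applies, for any generic measure, to all the orderings of [7], whose diagonal entries are $-\overline{\delta_j}\delta_{j+1}$ with $\delta_0=1$. Thus a change of ordering cannot produce the savings obtained below.

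## 4 Construction of sparse representations

We shall divide most of the nodes into groups of $3\ell$, represent each group with $9\ell+2$ entries, and then join the groups.

For one group we use orthogonal rational functions [5], with poles chosen so that certain Schur parameters vanish. Apart from its ends, the resulting matrix has the shape of a three-state quantum walk [15].

**Lemma 4.1.** *Let $Q$ be a probability measure with $3\ell$ nodes, $\ell\ge2$. Let $\pi_1,\dots,\pi_{\ell-1}$ be polynomials without zeros at the nodes, with $\pi_1\in\mathbb P_2$ and $\pi_k/\pi_{k-1}\in\mathbb P_1$ for $k\ge2$. Suppose that the Schur parameter $\delta_{3k+1}$ of $|\pi_k|^{-2}Q$ vanishes for $1\le k\le\ell-1$. Then $Q$ has a representation with at most $9\ell+2$ nonzero entries, and at most four in each row and column.*

*Proof.* Put $\pi_\ell=\pi_{\ell-1}$ and

$$V_k=z^{1-k}\,\mathbb P_{3k-1}/\pi_k,\qquad 1\le k\le\ell .$$

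Then $\dim V_k=3k$, $1\in V_1$ and $V_\ell=L^2(Q)$.

For $k<\ell$, let $\rho$ be the monic orthogonal polynomial of degree $3k$ for $|\pi_k|^{-2}Q$. Let $f_k^+$ and $f_k^-$ be the normalizations in $L^2(Q)$ of $z^{1-k}\rho/\pi_k$ and $z^{-k}\rho^*/\pi_k$. Both are orthogonal to $V_k$. By hypothesis $z\rho$ is the next orthogonal polynomial, so it is orthogonal to $\rho^*$. Hence $f_k^+\perp f_k^-$. Moreover,

$$V_k\oplus\operatorname{span}\{f_k^+,f_k^-\}=z^{-k}\,\mathbb P_{3k+1}/\pi_k$$

is a subspace of codimension one in $V_{k+1}$. Let $f_k^0$ be a unit vector in its orthogonal complement there.

Take an orthonormal basis of $V_1$ beginning with $1$, followed by all the vectors $f_k^+,f_k^-,f_k^0$. Put $E_0=\{0\}$, $E_\ell=L^2(Q)$ and $E_k=z^{-k}\mathbb P_{3k}/\pi_k$ for $0<k<\ell$. For these $k$,

$$E_k=V_k\oplus\operatorname{span}\{f_k^-\},\qquad ME_k=V_k\oplus\operatorname{span}\{f_k^+\}.$$

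The unitary operator $M$ maps $E_k\ominus E_{k-1}$ onto $ME_k\ominus ME_{k-1}$, and both spaces are spanned by basis vectors. Their dimensions, for $k=1,\dots,\ell$, are $4,3,\dots,3,2$. So the matrix has at most $16+9(\ell-2)+4$ nonzero entries. $\Box$

Such polynomials exist when the nodes form three small clusters of nearly the same shape, placed at the vertices of an acute triangle.

**Proposition 4.2.** *Let $\mathcal K\subset\mathbb T^3$ be a compact set of acute triangles and let $C\ge1$. There are $\ell_0$ and $\eta>0$ with the following property. Let $\ell\ge\ell_0$, $(\zeta_1,\zeta_2,\zeta_3)\in\mathcal K$ and $m_1,m_2,m_3\in[1/C,C]$. Let $t_1,\dots,t_\ell\in[0,\ell^{-3}]$ have mutual distances at least $\ell^{-5}$. Suppose that, up to normalization, $Q$ has weights $\lambda_{aj}$ at the nodes*

$$z_{aj}=\zeta_a e^{i(t_j+\varepsilon_{aj})},\qquad a=1,2,3,\quad j=1,\dots,\ell,$$

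*where $|\varepsilon_{aj}|\le\ell^{-8}$ and $|\lambda_{aj}/m_a-1|\le\eta$. Then $Q$ satisfies the hypotheses of Lemma 4.1.*

*Proof.* All implied constants depend only on $\mathcal K$ and $C$, and we take $\eta\le1/2$. Write $\{a,a',a''\}=\{1,2,3\}$ and $d_a=|\zeta_{a'}-\zeta_{a''}|$. Let $\gamma_a(y)$ be the barycentric coordinates of $y\in\mathbb C$, so that

$$\sum_a\gamma_a(y)=1,\qquad\sum_a\gamma_a(y)\zeta_a=y .$$

Since the triangle is acute, $\gamma_a(0)>0$. Fix a closed disc $\Delta$ centred at $0$, depending only on $\mathcal K$, on which $3/4\le\gamma_a(y)/\gamma_a(0)\le4/3$.

We construct successively polynomials $\pi_k$ and points $y_k\in\Delta$ such that $\delta_{3k+1}=0$ for $|\pi_k|^{-2}Q$ and such that, for $y=y_k$,

$$\frac{m_a}{|\pi_k(\zeta_a)|^2}=\gamma_a(y)\,d_a^{2k},\qquad a=1,2,3. \tag{4.1}$$

*Step 1: a family of candidates.* We first solve (4.1) continuously in $y\in\Delta$. For $k=1$, take the interpolating polynomial in $\mathbb P_2$ with the required positive values.

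For $k\ge2$ we seek $\pi_k=L\pi_{k-1}$, with $L\in\mathbb P_1$ and

$$|L(\zeta_a)|=A_a/d_a,\qquad A_a=\big(\gamma_a(y_{k-1})/\gamma_a(y)\big)^{1/2}\in[3/4,4/3].$$

The $A_a$ satisfy the strict triangle inequalities. Hence there are complex numbers $w_a$, continuous in $y$, with $|w_a|=A_a$ and $w_1+w_2+w_3=0$. Prescribe $L(\zeta_1)=w_1/(\zeta_2-\zeta_3)$, and the other two values cyclically. The second divided difference of these values is zero, so they define $L\in\mathbb P_1$.

Each of the $k$ factors of $\pi_k$ has bounded coefficients, and its values at the $\zeta_a$ are bounded away from zero. Thus

$$|\pi_k(z_{aj})|=|\pi_k(\zeta_a)|\,(1+O(\ell^{-2})). \tag{4.2}$$

In particular, $\pi_k$ has no zero at a node when $\ell$ is large.

*Step 2: the Schur parameter.* Heine's formula [20] for $|\pi_k|^{-2}Q$ reads

$$(-1)^{3k+1}\delta_{3k+1}=\frac{\sum_Sp(S)\prod_{z\in S}z}{\sum_Sp(S)},\qquad p(S)=\prod_{\{z,z'\}\subset S}|z-z'|^2\prod_{z_{aj}\in S}\frac{\lambda_{aj}}{|\pi_k(z_{aj})|^2}, \tag{4.3}$$

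where $S$ runs over the sets of $3k+1$ nodes. Say that $S$ has type $e=(e_1,e_2,e_3)$ if it contains $k+e_a$ nodes of cluster $a$. Then $e_1+e_2+e_3=1$ and

$$\prod_{z\in S}z=(\zeta_1\zeta_2\zeta_3)^k\,\zeta_1^{e_1}\zeta_2^{e_2}\zeta_3^{e_3}+O(\ell^{-2}). \tag{4.4}$$

For $r<\ell$, let $H_r^{(a)}$ be the minimum of $\sum_j(\lambda_{aj}/m_a)P(t_j)^2$ over the real monic polynomials $P$ of degree $r$. Let $H_r$ be the same minimum with unit weights. Then

$$H_r^{(a)}=(1+O(\eta))H_r,\qquad H_{r+1}^{(a)}\le\ell^{-6}H_r^{(a)}, \tag{4.5}$$

where the inequality follows by multiplying the extremal polynomial by $t$. By Heine's formula on the real line, the Hankel determinant $D_r^{(a)}=H_0^{(a)}\cdots H_{r-1}^{(a)}$ equals

$$\sum_{|J|=r}\ \prod_{\{j,j'\}\subset J}(t_j-t_{j'})^2\prod_{j\in J}\frac{\lambda_{aj}}{m_a}.$$

Each distance within a cluster is $|t_j-t_{j'}|(1+O(\ell^{-3}))$. Each distance between clusters $a'$ and $a''$ is $d_a(1+O(\ell^{-3}))$. There are $O(\ell^2)$ distances in $p(S)$. By (4.1) and (4.2), the sum of $p(S)$ over the sets of type $e$ is therefore

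$$(1+O(\ell^{-1}))\prod_a\big(\gamma_a(y)d_a^{2k}\big)^{k+e_a}\,d_a^{2(k+e_{a'})(k+e_{a''})}\,D^{(a)}_{k+e_a}.$$

The total exponent of $d_a$ is $4k^2+2k+2e_{a'}e_{a''}$. Up to a positive factor independent of $e$, the sum is thus

$$(1+O(\ell^{-1}))\prod_a\gamma_a(y)^{e_a}\,d_a^{2e_{a'}e_{a''}}\,\frac{D^{(a)}_{k+e_a}}{D^{(a)}_kH_k^{e_a}}. \tag{4.6}$$

If $e$ is the $a$-th coordinate vector, (4.6) equals $\gamma_a(y)(1+O(\eta+\ell^{-1}))$.

For either sign of $e_a$, (4.5) bounds the last quotient in (4.6) by $2^{|e_a|}\ell^{-3e_a(e_a-1)}$. Hence (4.6) is at most $C_1^{|e|^2}\ell^{-3(|e|^2-1)}$ for a constant $C_1$, where $|e|^2=\sum_a e_a^2$. All the remaining types have $|e|^2\ge3$, so together they contribute $O(\ell^{-6})$. From (4.3) and (4.4) we conclude that

$$G(y):=(-1)^{3k+1}(\zeta_1\zeta_2\zeta_3)^{-k}\,\delta_{3k+1}=y+O(\eta+\ell^{-1}),$$

uniformly in $y\in\Delta$, in $k$ and in the earlier choices $y_1,\dots,y_{k-1}$.

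*Step 3: the choice of $y_k$.* The function $G$ is continuous. For small $\eta$ and large $\ell$, the map $y\mapsto y-G(y)$ sends $\Delta$ into itself. Brouwer's theorem gives a fixed point $y_k$, and at this point $\delta_{3k+1}=0$. $\Box$

To join the groups we use a weighted Haar basis. Haar matrices were used as sparse orthogonal matrices with a full row by Cheon and Shader [10].

**Lemma 4.3.** *Let the nodes of $Q$ be divided into $K$ groups. Suppose that the normalized restriction of $Q$ to the $i$-th group has a representation with $N_i$ nonzero entries, at most four in each row and column. Then*

$$s(Q)\le\sum_iN_i+10Kd,\qquad d=\lceil\log_2K\rceil+1 .$$

*Proof.* The union of the corresponding bases, rescaled, is an orthonormal basis of $L^2(Q)$. It contains the normalized indicator functions $\psi_1,\dots,\psi_K$ of the groups. We change the basis only in their span.

Bisect $\{1,\dots,K\}$ repeatedly, as evenly as possible. For each set that is bisected, take a unit function of mean zero which is supported on its groups and is constant on each of the two halves. These $K-1$ functions, together with $1$, form an orthonormal basis of the span. Their supports are nested or disjoint, and each group lies in at most $d$ of them.

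Each nonzero entry between $\psi_i$ and an unchanged basis vector is replaced by at most $d$ entries, for a total of at most $8Kd$. An entry between two new vectors vanishes unless their supports are nested, and there are at most $2Kd$ such ordered pairs. $\Box$

**Theorem 4.4.** *If $\mu$ is admissible on $\Gamma_\alpha$, $0<\alpha\le\pi$, then*

$$s(Q_n)\le(\kappa(\alpha)+o(1))\,n .$$

*Proof.* For $\alpha\le\pi/2$ use the CMV matrix. Let $\alpha>\pi/2$ and $\varepsilon>0$.

Since $\beta\le1/3$, the three vertices in Lemma 2.1 sweep out disjoint intervals. All three lie in $\Omega$ for $v$ in an open subset of $(0,\beta)$ of full measure. We can therefore choose finitely many triples $(F_1,F_2,F_3)$ of closed intervals in $\Omega$, all mutually disjoint, such that:

- the three intervals of a triple have the same $\nu$-measure;
- every point of $F_1\times F_2\times F_3$ is an acute triangle;
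- the union $F$ of all the intervals satisfies $\nu(F)>3\beta-\varepsilon$.

Put $\ell=\lceil\log^2n\rceil$. Cut each interval into half-open *windows* of length $\ell^{-3}$, discarding a shorter remainder. Cut each window into $\ell^5$ *cells* of length $\ell^{-8}$, numbered by their positions $0,\dots,\ell^5-1$.

By part 1 of Lemma 2.2, there is a sequence $\eta_n\to0$ such that all but $o(n)$ nodes in $F$ satisfy $|\omega_j-1|\le\eta_n$. Call these nodes *regular*, and let $R(J)$ be their number in a cell $J$. Since $\ell^{8}n^{-1/2}\to0$, part 3 gives $\sum_{\theta_j\in J}\omega_j=(1+o(1))n\nu(J)$ uniformly in $J$. For a window $W$ put $q_W=\lfloor n\nu(W)/\ell^5\rfloor$. This is also $(1+o(1))n\nu(J)$ for each of its cells. Using part 1 again, we get

$$\sum_W\sum_{J\subset W}|R(J)-q_W|=o(n). \tag{4.7}$$

For $1\le r\le q_W$, the $r$-th *layer* of $W$ consists of the $r$-th regular node of each cell. A position in the layer is vacant if its cell has fewer than $r$ regular nodes. By (4.7), there are $o(n)$ vacant positions altogether.

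An interval $F_a$ carries $(\nu(F_a)+o(1))n/\ell^5$ layers. After dropping $o(n/\ell^5)$ layers, we can match the layers of $F_1,F_2,F_3$ in triples. In each triple of layers, discard the positions that are vacant in at least one of the three. Divide the remaining positions into sets of $\ell$ positions congruent to each other modulo $\ell^3$. Fewer than $\ell^4$ of the $\ell^5$ positions are left over.

Each set of positions $p_1,\dots,p_\ell$ determines a group of $3\ell$ nodes, and these groups contain $(\nu(F)+o(1))n$ nodes in all. For large $n$, Proposition 4.2 applies to every group. Indeed, we may take $\zeta_a$ to be the left end of the window in $F_a$, $t_j=p_j\ell^{-8}$ and $m_a=g(\arg\zeta_a)$, after multiplying all weights by $n$.

By Lemma 4.1, each group has a representation with at most $9\ell+2$ entries. Put all the other nodes in one further group, represented by its CMV matrix. The number of groups is $K=O(n/\log^2n)$, so Lemma 4.3 gives

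$$s(Q_n)\le3\nu(F)n+4(1-\nu(F))n+o(n)\le(4-3\beta+\varepsilon)n+o(n).$$

Since $\varepsilon$ is arbitrary, the proof is complete. $\Box$

**Remark 4.5.** The construction starts from the nodes and weights, and Lemma 4.3 produces some rows with many entries. Theorem 4.4 is thus a statement on the existence of sparse representations. It does not provide a faster method for computing the nodes.

## 5 The sparsity constant. Examples

Theorems 3.4 and 4.4 together give the following result.

**Theorem 5.1.** *Let $\mu$ be generic and admissible on $\Gamma_\alpha$, and let $Q_n$ be any sequence of $n$-point Szegő formulas for $\mu$. If $\alpha\le2\pi/3$ or $\alpha\ge2\arctan2$, then*

$$\lim_{n\to\infty}\frac{s(Q_n)}n=\kappa(\alpha).$$

*For the remaining values of $\alpha$, all limit points of $s(Q_n)/n$ lie in $[3,\kappa(\alpha)]\subset[3,3.09]$. In particular, $s(Q_n)/n\to4$ if and only if $\alpha\le\pi/2$.* $\Box$

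Some values of the limit, rounded to three decimals, are shown below.

| Length $2\alpha$ of the arc | $\le180^\circ$ | $200^\circ$ | $220^\circ$ | $240^\circ$ | $\ge253.74^\circ$ |
|---|---|---|---|---|---|
| $\lim s(Q_n)/n$ | $4$ | $3.451$ | $3.241$ | $3.088$ | $3$ |

**Example 5.2.** The Rogers–Szegő weight with parameter $q\in(0,1)$, used in the computations of [7], is positive and continuous on $\mathbb T$. Its Schur parameters $\delta_k=(-1)^kq^{k/2}$ do not vanish, so its five-diagonal matrices of order $n\ge2$ have exactly $4n-4$ nonzero entries. By Theorem 4.4, the same nodes and weights come from unitary matrices with at most $3n+o(n)$ nonzero entries. This weight is not generic, so Theorem 3.4 does not apply to it. For a dense $G_\delta$ set of normalized positive continuous weights on $\mathbb T$, the constant $3$ is exact.

**Example 5.3.** The lower bounds need some hypothesis such as genericity. The Szegő formulas for the Lebesgue measure are represented by unimodular multiples of a cyclic permutation matrix, so $s(Q_n)=n$.

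**Remark 5.4.** We have not determined the constant for $2\pi/3<\alpha<2\arctan2$. In this range $\cos\theta-\cos2\theta$ changes sign on the arc, and Lemma 3.3 no longer forces the number of one-way indices to be $o(n)$.
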